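# Multiplexing Dynamical Attractors in Nonreciprocal Associative Networks: A Capacity Law for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a Hebbian network of $N$ binary spins can store an extensive library of arbitrarily prescribed dynamical systems and replay any $k$ of them simultaneously, each as the slow envelope of a carrier oscillation. We determine the capacity, up to constant factors, for every distribution of carrier frequencies. At a fixed small level of crosstalk, each frequency band of width $1/k$ holds of order $N/k^2$ memories, regardless of what the other bands hold. Aligned eigenphases therefore give capacity $N/k^2$, uniformly spread eigenphases give $N/k$, and no spectrum does better. The advantage of eigenvalue decoherence, a factor of two or three when one attractor is retrieved, thus grows without bound with the number retrieved. The results hold for parallel Glauber dynamics in the thermodynamic limit, uniformly in time.

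---

Hippocampal and cortical circuits run several rhythms at once, and these rhythms may act as separate communication channels [1,2]. Oscillator models implement this idea by assigning frequencies to individual units [3]. A distributed memory has a harder task, because every memory uses the same neurons and synapses.

The capacity of such memories is mostly understood for one item at a time. Static patterns [4,5], long sequences [6] and finite cycles [7] have predicted capacities between $0.138N$ and $0.269N$. Aguilera and De Martino [8] recently derived a mean-field theory for an extensive number of dynamical attractors. They found that spreading the eigenphases of the pattern couplings raises the capacity by a factor of up to about three. They treat one retrieved attractor, and obtain a chaotic example by numerical search. Several static patterns can be retrieved together as mixtures [9] or by diluting the patterns [10]. Low-rank networks can approximate a general dynamical system if the statistics of their neuronal populations are designed for it [11], but superposed low-rank systems compete in a winner-take-all manner [12].

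Here we show that one Hebbian network with independent binary patterns can run any $k$ members of an extensive library of dynamical systems at once. We also determine how the size of that library depends on the spectrum.

*Model*—We use the model of Ref. [8] with parallel updates. Given the past, the spins $x_{i,t+1}=\pm1$ are independent with means $f(h_{i,t})$, where $f(h)=\tanh\beta h$ and $\beta>1$ is fixed. For $t\ge1$,

$$h_{i,t}=\sum_{j\ne i}J_{ij}x_{j,t},\qquad J_{ij}=\frac1N\sum_{\upsilon=0}^{L}\xi_{i,\upsilon}^\top A^\upsilon\xi_{j,\upsilon},\tag{1}$$

and the entries of the vectors $\xi_{i,\upsilon}$ are independent uniform signs. Block $0$ is a control block of arbitrary fixed size. Each block $\upsilon\ge1$ is a memory made of $2M$ patterns. Identifying $\mathbb R^{2M}$ with $\mathbb C^M$, we take

$$A^\upsilon=e^{\mathrm i\phi_\upsilon}U_\upsilon\Lambda U_\upsilon^{-1},\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_M),\quad \lambda_1=1,\quad 0\le\lambda_l\le1 .\tag{2}$$

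We call $\phi_\upsilon$ the *carrier* of the memory. The rotation blocks of Ref. [8] are the case $M=1$. The network is *$b$-regular* if $\|U_\upsilon\|$, $\|U_\upsilon^{-1}\|$ and $\|A^0\|$ are at most $b$.

The blocks form a fixed sequence, of which the network uses the first $L$, with $L/N\to\alpha>0$. We assume that their empirical law converges, which can be arranged by passing to a subsequence. An overline denotes the limiting average over blocks, and $\mu$ is the limiting law of the carriers. For $\tau\ge1$ put

$$\rho_\tau=\sup\{\mu(\mathcal A):\mathcal A\text{ an arc of length }1/\tau\},\qquad \gamma_\tau=\alpha\tau^2\rho_\tau .\tag{3}$$

The function $\rho_\tau$ is nonincreasing, and $\rho_\tau\ge1/(8\tau)$.

*Cues and order parameters*—A *cue* for a finite set $\mathcal S$ of memories is a field

$$h_{i,0}=\sum_{\upsilon\in\mathcal S\cup\{0\}}\xi_{i,\upsilon}\cdot u_0^\upsilon$$

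applied at time $0$ only. We set $x_{i,0}=0$. The overlaps and the crosstalk are

$$m_t^\upsilon=\frac1N\sum_i\xi_{i,\upsilon}x_{i,t},\qquad \mathcal P_t=\sum_{\upsilon\notin\mathcal S\cup\{0\}}|m_t^\upsilon|^2 .\tag{4}$$

For $t\ge1$ let $u_t^\upsilon=A^\upsilon m_t^\upsilon$. We write $u_t$ and $m_t$ for the concatenations over $\mathcal S\cup\{0\}$. The mode amplitudes of a cued memory are $y_t^\upsilon=U_\upsilon^{-1}u_t^\upsilon\in\mathbb C^M$, and $y^\upsilon_{t,1}$ is its carrier amplitude.

*Dynamical mean-field theory*—The limit $N\to\infty$ is described by one spin and one block. The spin has $x_0=0$ and follows Glauber dynamics in the field

$$h_t=g_t+\sum_{s<t}K_{ts}x_s,\qquad g_t=\sigma\cdot u_t+z_t .\tag{5}$$

Here $\sigma$ is a uniform sign vector and $z$ is an independent centred Gaussian process. The spin determines $m_t=\mathbb E\sigma x_t$, the correlation $q_{ts}=\mathbb Ex_tx_s$ and the response $\chi_{ts}=\mathbb E\,\partial_{g_s}\mathbb E[x_t\mid g]$. A block with matrix $A$ follows

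$$w_t=\eta_t+\sum_{s<t}\chi_{ts}Aw_s,\tag{6}$$

where the real coordinates of $\eta$ are independent centred Gaussian processes with covariance $q$. With traces taken over $\mathbb R^{2M}$, the equations close through

$$\mathbb Ez_tz_s=\alpha\,\overline{\mathbb E\,Aw_t\cdot Aw_s},\qquad K=\alpha\sum_{n\ge1}\overline{\operatorname{tr}A^{n+1}}\;\chi^n,\qquad \mathcal P_t=\alpha\,\overline{\mathbb E|w_t|^2}.\tag{7}$$

**Proposition.** *For every $t$, the quantities $m_t$ and $\mathcal P_t$ in (4) converge in probability to the values determined by (5)–(7).*

These are the equations of Ref. [8] for parallel updates. We prove them by the dynamical cavity method, which Ref. [13] made rigorous for coordinatewise Lipschitz iterations. From now on all order parameters denote their limits.

*Simultaneous retrieval of arbitrary attractors*—The cued overlaps satisfy $|m_t|\le1$, so $k$ memories of comparable strength have power at most of order $1/k$ each. We say that a cue *sustains* $\mathcal S$ up to time $T$ if $|u_0|\le b$ and

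$$|y^\upsilon_{t,1}|^2\ge\frac1{bk},\qquad |y_t^\upsilon|^2\le\frac bk\qquad(\upsilon\in\mathcal S,\ 0\le t\le T).\tag{8}$$

Call a vector field $\Phi$ on $\mathbb R^d$ *admissible* if it is bounded by $b_0$, is $b_0$-Lipschitz, and satisfies $X\cdot\Phi(X)\le-1/b_0$ on the unit sphere. Write $\Phi^s$ for its flow. After a cutoff and rescaling, this covers any smooth system with a trapping ball, such as the Lorenz system.

**Theorem 1.** *Given $\beta,d,b_0$ and $\delta\in(0,1)$, there are constants $M,b,c,\theta>0$ with the following property. Take any $k\ge1$, any carriers $\phi_\upsilon$ and any admissible fields $\Phi_\upsilon$, and put $\epsilon=\theta/k$. There is a $b$-regular network, in which $A^\upsilon$ depends only on $(k,\phi_\upsilon,\Phi_\upsilon)$, that behaves as follows whenever $\gamma_k\le c$.*

*For every $\mathcal S$ with $|\mathcal S|\le k$ and all initial points $X_0^\upsilon$ in the unit ball, there is a cue such that, for all $t\ge0$ and $\upsilon\in\mathcal S$:*

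1. *The bounds (8) hold, and $|y^\upsilon_{t+1,1}/y^\upsilon_{t,1}-e^{\mathrm i\phi_\upsilon}|\le\delta$.*
2. *The readout $X_t^\upsilon=\operatorname{Re}\,[(y^\upsilon_{t,3},\dots,y^\upsilon_{t,d+2})/y^\upsilon_{t,1}]$ starts at $X_0^\upsilon$ and satisfies*
$$|X^\upsilon_{t+s}-\Phi_\upsilon^{\epsilon s}(X^\upsilon_t)|\le\delta\qquad(0\le\epsilon s\le1/\delta).$$
3. *The crosstalk satisfies $\mathcal P_t\le b\gamma_k$.*

Each cued memory thus follows its own equation, whichever others are running. Statement 2 makes the readout a pseudo-orbit for all time. For small enough $\delta$ it therefore stays near any asymptotically stable attractor on which it starts. The couplings do not depend on $\mathcal S$, and no input is applied after time $0$.

*Crowded bands*—The condition on $\gamma_k$ cannot be improved by another choice of $U_\upsilon$, $\Lambda$ or control block.

**Theorem 2.** *Given $\beta,M,b$, there is $c>0$ such that the following holds for all $k$, $\alpha$ and $\mu$. Suppose that in a $b$-regular network every set of $k$ memories has a cue that sustains it up to time $k$. Then for one of these sets,*

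$$\max_{t\le k}\mathcal P_t\ge c\min(1,\gamma_k).$$

*Coherent, isotropic and partially coherent spectra*—Take $M$ and $b$ from Theorem 1, and fix a tolerance $\mathcal P_*$. Let $\alpha_c(k,\mu)$ be the supremum of the loads at which some $b$-regular network with carrier law $\mu$ sustains every set of $k$ memories forever, with $\mathcal P_t\le\mathcal P_*$. For all sufficiently small $\mathcal P_*$, the two theorems give

$$\boxed{\ \alpha_c(k,\mu)\asymp\frac{\mathcal P_*}{k^2\rho_k}\ }\tag{9}$$

with constants independent of $k$, $\mu$ and $\mathcal P_*$. The lower bound is attained for every admissible library. At fixed tolerance we obtain:

| Carriers | Number of memories, up to constants |
|---|---|
| All equal | $N/k^2$ |
| Gaussian with standard deviation $\sigma_\phi\le1$ | $N(1+k\sigma_\phi)/k^2$ |
| $n$ equally populated frequencies, more than $1/k$ apart | $nN/k^2$ |
| Uniform on the circle | $N/k$ |

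Since $\rho_k\ge1/(8k)$, uniform carriers are optimal among all spectra, up to a constant factor.

*Discussion*—Equation (9) turns the link between spectral diversity and capacity proposed in Ref. [8] into a scaling law. Capacity is set by the most crowded band, and it is proportional to bandwidth when the carriers are evenly spread. Whether the frequencies are commensurate plays no role in the scaling. Within the admissible class, neither does the topology of the attractors.

The results have limits. We treat parallel updates and take $N\to\infty$ before $t\to\infty$, so we obtain no quantitative lifetime at finite $N$. The constants are not optimized. The construction uses nonorthogonal blocks and a control block of $O(k^2)$ patterns. Theorem 2 concerns blocks of the form (2) and shows that clean retrieval fails. It does not assert that the cued overlaps vanish.

## References

[1] J. E. Lisman and O. Jensen, Neuron **77**, 1002 (2013).

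[2] T. Akam and D. M. Kullmann, Nat. Rev. Neurosci. **15**, 111 (2014).

[3] F. C. Hoppensteadt and E. M. Izhikevich, Phys. Rev. Lett. **82**, 2983 (1999).

[4] J. J. Hopfield, Proc. Natl. Acad. Sci. U.S.A. **79**, 2554 (1982).

[5] D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).

[6] A. Düring, A. C. C. Coolen, and D. Sherrington, J. Phys. A **31**, 8607 (1998).

[7] K. Mimura, M. Kawamura, and M. Okada, arXiv:cond-mat/0310268.

[8] M. Aguilera and D. De Martino, arXiv:2609.07341.

[9] D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. A **32**, 1007 (1985); V. Gayrard, arXiv:2504.04879.

[10] E. Agliari, A. Barra, A. Galluzzi, F. Guerra, and F. Moauro, Phys. Rev. Lett. **109**, 268101 (2012).

[11] M. Beiran, A. Dubreuil, A. Valente, F. Mastrogiuseppe, and S. Ostojic, Neural Comput. **33**, 1572 (2021).

[12] O. Marschall, D. G. Clark, and A. Litwin-Kumar, eLife **15**, RP111734 (2026).

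[13] Y. Dandi, D. Gamarnik, F. Pernice, and L. Zdeborová, arXiv:2603.14573.

[14] P. X. Gallagher, Mathematika **14**, 14 (1967).

[15] E. H. Kerner, J. Math. Phys. **22**, 1366 (1981).

[16] A. W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, 1998), Ch. 6.

## End Matter

*Summary of the argument*—A memory of amplitude $k^{-1/2}$ feels a nonlinearity of relative size $1/k$. To persist, it must lie within $1/k$ of linear instability. The silent memories share the same gain, so they act as resonators of bandwidth $1/k$. Those tuned to the ongoing activity amplify its power by $k^2$, which suggests a crosstalk of $\alpha k^2\rho_k$.

The difficulty is the self-interaction $K$. Our bound on its row sums is only of order $k^{-1/2}$, far above the stability margin. We use the large sieve [14] to show that its symmetric part is of order $\gamma_k/k$. It therefore shifts phases while nearly conserving power, and both theorems follow from this. We give the construction here and the analysis in the Supplemental Material.

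*Envelope equations*—Call a map $\mathcal C:\mathbb C^n\to\mathbb C^n$ *cubic* if its components are linear combinations of the monomials $v_iv_j\bar v_l$. Let $B=\operatorname{diag}(-1,-6,-1,\dots,-1)$ and $X(v)=\operatorname{Re}[(v_3,\dots,v_{d+2})/v_1]$.

**Lemma 1.** *Let $0<\delta'<1/b_0$. There are $n$ and finitely many pairs $(\mathcal C,\mathcal U)$, with $\mathcal C$ cubic and $\mathcal U\subset\{|v_1|\ge1/2\}$ compact and invariant under phase rotation, such that each admissible $\Phi$ has a pair with these properties:*

- *The flow of $F(v)=Bv+\mathcal C(v)$ maps $\mathcal U$ into its interior at every positive time.*
- *$X$ maps $\mathcal U$ onto the closed unit ball, and $|\dot X-\Phi(X)|\le\delta'$ in $\mathcal U$.*

*Proof.* By the Arzelà–Ascoli and Weierstrass theorems, finitely many polynomial fields $\Psi$, of degree at most some $d'\ge1$, approximate all admissible fields within $\delta'/2$ on the ball. Set

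$$\dot v_1=v_1(-1+2|v_1|^2-|v_2|^2),\qquad \dot v_2=v_2(-6+9|v_1|^2-3|v_2|^2).$$

The pair $(|v_1|^2,|v_2|^2)$ obeys a closed system. Its equilibrium $(1,1)$ has a Jacobian of trace $-2$ and determinant $12$, so it is surrounded by arbitrarily small trapping ellipses.

We encode $\Psi$ by the classical lifting to monomials [15], with added damping. Index the other coordinates by multi-indices $\nu$ with $1\le|\nu|\le d'$, those of degree one first. Put $Y_\nu=v_\nu/v_1$ and $Y_0=1$. Let $\Psi_j[Y]$ be $\Psi_j$ with each monomial $X^\nu$ replaced by $Y_\nu$. For $|\nu|=1$ let $D_\nu=\mathrm i\operatorname{Im}Y_\nu$. Otherwise let $D_\nu=Y_\nu-Y_{\nu-e_j}Y_{e_j}$, for some fixed $j$ with $\nu_j>0$. Define

$$\dot v_\nu=v_\nu(-1+2|v_1|^2-|v_2|^2)+|v_1|^2v_1\Big(\sum_j\nu_jY_{\nu-e_j}\Psi_j[Y]-\Theta D_\nu\Big).$$

The nonlinear terms are cubic, and $\dot Y_\nu$ equals $|v_1|^2$ times the last bracket.

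Let $r_\nu=Y_\nu-X^\nu$. For $|X|\le1$ and $|r|\le1$,

$$\dot X=|v_1|^2\big(\Psi(X)+O(|r|)\big),\qquad \dot r_\nu=|v_1|^2\big(-\Theta D_\nu+O(|r|)\big),$$

with constants independent of $\Theta$. Also, $D_\nu-r_\nu$ is bounded by a constant times the errors of lower degree. Take weights $\omega_{|\nu|}$ that decrease fast enough with the degree, and then take $\Theta$ large. The function $\sum_\nu\omega_{|\nu|}|r_\nu|^2$ then decreases strictly unless it is zero.

Define $\mathcal U$ by a small ellipse, a small sublevel set of this function, and $|X|\le1$. In $\mathcal U$ we have $|\dot X-\Phi(X)|\le\delta'<1/b_0$, so the flow crosses all three boundaries strictly inward. ∎

*Memory blocks*—For $u\in\mathbb C$ let

$$\operatorname{cube}(u)=(\operatorname{Re}u)^3+\mathrm i(\operatorname{Im}u)^3=\tfrac34|u|^2u+\tfrac14\bar u^3 .$$

For a linear form $\ell$ on $\mathbb C^n$, consider the pairs $(u,\operatorname{cube}u)$ with $u=\ell,\ 2\ell,\ e^{\mathrm i\pi/4}\ell,\ 2e^{\mathrm i\pi/4}\ell$. The phase factor cancels the term $\bar\ell^3$, and the factor $2$ separates the two degrees. The complex span of the four pairs therefore contains $(\ell,0)$ and $(0,|\ell|^2\ell)$.

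By polarization, finitely many forms $|\ell|^2\ell$ span all the monomials $v_iv_j\bar v_l$. Hence there are a matrix $\mathsf U\in\mathbb C^{M\times n}$ and, for each $\mathcal C$, a matrix $\mathsf L\in\mathbb C^{n\times M}$ with

$$\mathsf L\mathsf U=I,\qquad \mathsf L\operatorname{cube}(\mathsf Uv)=\mathcal C(v),\tag{10}$$

where cube acts entrywise. With $\mathsf L_\upsilon$ chosen for $\Phi_\upsilon$, set

$$A^\upsilon=e^{\mathrm i\phi_\upsilon}\,\mathsf U\,[I+\epsilon(B+I)]\,\mathsf L_\upsilon .\tag{11}$$

For $\epsilon\le1/5$ this has the form (2), where $U_\upsilon$ consists of the columns of $\mathsf U$ followed by a basis of $\ker\mathsf L_\upsilon$. Only finitely many $U_\upsilon$ occur, and they do not depend on $\epsilon$.

*Control block*—Take $M_0=\lceil\epsilon^{-2}\rceil$ patterns and

$$A^0=(1+\epsilon)\,\mathbf e\mathbf e^\top,\qquad \mathbf e=M_0^{-1/2}(1,\dots,1)^\top .\tag{12}$$

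Its amplitude adjusts the common gain so that silent memories decay at a rate close to $\epsilon$.

Let $Z$ be a standard Gaussian variable. The map

$$\psi(p)=\mathbb EZf(pZ)=p\,\mathbb Ef'(pZ)$$

is bounded, increasing and strictly concave for $p>0$, with $\psi'(0)=\beta>1$. It has a unique fixed point $p_*>0$, and $0<\psi'(p_*)<1$. We also need

$$c_*=-\tfrac13\mathbb Ef'''(p_*Z)=-\frac{\mathbb EZf''(p_*Z)}{3p_*}>0 .$$

## Supplemental Material

Throughout, $a_t=\mathbb Ef'(h_t)$ is the mean gain.

### I. Dynamical mean-field theory derivation

Let $\hat x_{i,s}=\beta[x_{i,s+1}-f(h_{i,s})]$, and define $\hat x_s$ likewise for the single spin. Given the past, $\hat x_{i,s}$ is centred with variance $\beta f'(h_{i,s})$. Differentiating the path probability gives $\chi_{ts}=\mathbb Ex_t\hat x_s$.

For an uncued block put

$$w_t^\upsilon=N^{-1/2}\sum_i\xi_{i,\upsilon}x_{i,t},\qquad \hat w_s^\upsilon=N^{-1/2}\sum_i\xi_{i,\upsilon}\hat x_{i,s}.$$

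Let $(\eta,\hat\eta)$ be centred Gaussian with independent coordinates, each having the second moments of $(x,\hat x)$. Write $\sigma_i$ for the pattern entries of site $i$ in the blocks $\mathcal S\cup\{0\}$. We prove two statements by induction on $t$.

- $(\mathrm S_t)$ The empirical law of $(\sigma_i,x_{i,\le t},h_{i,<t})$ converges in probability to the law given by (5).
- $(\mathrm B_t)$ The empirical law of $(A^\upsilon,w^\upsilon_{\le t},\hat w^\upsilon_{<t})$ converges in probability, together with its second moments, to that of $(A,w,\hat\eta)$, with $w$ given by (6).

We prove them for all sequences of networks with the given limiting parameters, including those with a bounded number of sites or uncued blocks deleted. They imply the Proposition, and $(\mathrm S_1)$ is the law of large numbers.

**Change of measure.** Adding adapted fields $\delta_{i,s}$ multiplies the probability of a path by $\mathcal L$, where

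$$\ln\mathcal L=\sum_{s<t}\sum_i\Big[\hat x_{i,s}\delta_{i,s}-\tfrac\beta2f'(h_{i,s})\delta_{i,s}^2+O(|\delta_{i,s}|^3)\Big].\tag{S1}$$

We use Le Cam's third lemma [16]. Suppose $(\zeta_N,\mathcal L_N)$ converges in law to $(\zeta,\mathcal L)$ and $\mathbb E\mathcal L=1$. Then under the reweighted measures, $\zeta_N$ converges to the law of $\zeta$ reweighted by $\mathcal L$, and terms that vanish in probability still do so.

We also use the discrete Girsanov formula. In a centred Gaussian family, let $\hat\zeta_s$ be independent of everything earlier, with covariance $C_s$, and let $v_s$ depend only on earlier variables. The weight

$$\exp\sum_s\big(\hat\zeta_s\cdot v_s-\tfrac12v_s\cdot C_sv_s\big)$$

has mean one and shifts each member $\zeta$ of the family by $\sum_s\operatorname{Cov}(\zeta,\hat\zeta_s)v_s$. To see this, regress on the $\hat\zeta_s$ and complete squares successively.

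**From $(\mathrm S_t)$ to $(\mathrm B_t)$.** Delete two blocks. Their patterns are independent of the reduced dynamics. By $(\mathrm S_t)$ and the central limit theorem, their variables $(w,\hat w)$ converge to independent copies of $(\eta,\hat\eta)$.

Restoring a block adds $\delta_{i,s}=N^{-1/2}\xi_i\cdot Aw_s+O(1/N)$, where the last term removes the diagonal. That term contributes a centred sum of variance $O(1/N)$ to the linear part of (S1). By the law of large numbers, cross terms between the two blocks vanish, and each block contributes

$$\sum_{s<t}\big(\hat w_s\cdot Aw_s-\tfrac\beta2a_s|Aw_s|^2\big)+o(1)$$

in probability. The Girsanov shift gives (6). It also adds $\beta a_sAw_s$ to $\hat w_s$, but recomputing $\hat x$ with the restored fields subtracts the same amount. The two blocks remain independent in the limit, so the empirical law converges.

For the moments, note that the second moment of a single-spin likelihood ratio is at most $e^{\beta^2\delta^2}$. Hence, for one deleted block and $R\ge1$, the second moment of $\mathcal L$ on the event $\max_{s<t}|w_s|\le R$ is at most $e^{CR^2}$. Under the reduced law, $w_t$ and $\hat w_{t-1}$ are uniformly sub-Gaussian. Recomputing $\hat x$ changes $\hat w_{t-1}$ by at most $C(1+|w_{t-1}|)$. Cauchy–Schwarz and induction on $t$ then give sub-Gaussian tails under the full law, uniformly in $N$.

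**From $(\mathrm S_t)$ and $(\mathrm B_t)$ to $(\mathrm S_{t+1})$.** Delete two sites, and let the reduced network drive them without feedback. A deleted site $\circ$ feels the field $\sigma_\circ\cdot u_s+z_s+o(1)$, where

$$z_s=N^{-1/2}\sum_\upsilon\xi_{\circ,\upsilon}\cdot A^\upsilon w_s^\upsilon$$

and the sum runs over uncued blocks. Restoring the feedback adds $\delta_{i,s}=J_{i\circ}x_{\circ,s}$. The linear part of (S1) is $\sum_s\hat z_sx_{\circ,s}$, with

$$\hat z_s=N^{-1/2}\sum_\upsilon\hat w_s^\upsilon\cdot A^\upsilon\xi_{\circ,\upsilon}+o(1).$$

By $(\mathrm B_t)$ and Lindeberg's theorem, $(z,\hat z)$ is asymptotically Gaussian, independently for the two sites. The covariance of $z$ is that in (7). Expanding (6) gives

$$\operatorname{Cov}(z_t,\hat z_s)=\alpha\,\overline{\mathbb E\,\hat\eta_s\cdot A^2w_t}=K_{ts}.$$

Moreover, $\hat z_s$ is independent of the earlier variables and has variance $\alpha\beta a_s\overline{\|A\|_F^2}$.

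The sum $\beta\sum_if'(h_{i,s})J_{i\circ}^2$ is a quadratic form in $\xi_\circ$ whose matrix has operator norm $O(1/N)$. It therefore concentrates at its trace, which tends to that same variance. The cross term between the two sites vanishes in the same way, and $\max_i|J_{i\circ}|\to0$.

The Girsanov shift of $z_t$ is thus $\sum_sK_{ts}x_{\circ,s}$, which gives (5). Asymptotic independence of the two sites proves $(\mathrm S_{t+1})$. ∎

### II. Response identities

Put $Q_{ts}=K_{t,s+1}$ and $\kappa=\max_{r\le t}\sum_s|Q_{rs}|$, so that $|h_r-g_r|\le\kappa$ for $r\le t$. Let

$$\Gamma_{ts}=\mathbb Ef'(g_t)f'(g_s),\qquad c_t=-\tfrac13\mathbb Ef'''(g_t).$$

Absolute values and inequalities between matrices are entrywise.

**Lemma 2.** *If $\kappa$ is small enough, the following hold, with constants depending only on $\beta$.*

*(a) We have $\chi_{t+1,t}=a_t$ and, for $s<t$,*

$$\chi_{t+1,s}=\Gamma_{ts}Q_{ts}+E_{ts},\qquad |E|\le C\kappa|Q|+C\sum_{n\ge2}(\beta|Q|)^n .$$

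*In particular, $\sum_{s<t}|\chi_{t+1,s}|\le C\kappa$.*

*(b) For each real coordinate $j$ of $u$, with $u_*=\max_{s\le t}|u_s^j|$,*

$$m^j_{t+1}=(\chi u^j)_{t+1}+c_t(u_t^j)^3+O\big((\kappa+u_*)u_*^3\big).$$

*Proof.* (a) The first identity is immediate. For $s<t$, condition on $g$ and $x_{\le s}$. The response is the mean of $f'(h_s)\,\tfrac12[f(h_t)-f(h_t')]$, where the two paths have $x_{s+1}=1$ and $x'_{s+1}=-1$.

Couple their later updates maximally, and let $d_r$ be the probability that $x_{r+1}\ne x'_{r+1}$. Then $d_s=1$, and $d_r\le\beta\sum_{r'}|Q_{rr'}|d_{r'}$ for $r>s$. Hence $d_r\le\sum_{n\ge1}[(\beta|Q|)^n]_{rs}$. Finally,

$$\tfrac12[f(h_t)-f(h'_t)]=\big(f'(g_t)+O(\kappa)\big)\Big(Q_{ts}+\tfrac12\sum_{r>s}Q_{tr}(x_{r+1}-x'_{r+1})\Big),$$

and $f'(h_s)=f'(g_s)+O(\kappa)$. This proves (a).

(b) Allow complex $g$ with $|\operatorname{Im}g_s|\le\pi/(8\beta)$. Expand functions of the spins in multilinear monomials, and give them the submultiplicative norm

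$$\Big\|\sum_Dc_Dx_D\Big\|=\sum_D2^{|D|}|c_D|.$$

Since $|f|\le1$ on the strip of half-width $\pi/(4\beta)$, Taylor's series gives $\|f(h_r)-f(g_r)\|\le C\kappa\le1$. Hence $\|f(h_r)\|\le2$. Replacing the latest spin $x_{r+1}$ by $f(h_r)$ preserves the expectation and does not increase the norm. Repeating this, starting from $f(h_t)-f(g_t)$, shows that $\mathbb E[x_{t+1}\mid g]$ extends analytically and equals $f(g_t)+O(\kappa)$ throughout the strip.

Let $\varphi(\zeta)$ be this function with $\sigma_j$ replaced by $\zeta$. Then

$$m^j_{t+1}=\tfrac12\mathbb E[\varphi(1)-\varphi(-1)],\qquad (\chi u^j)_{t+1}=\tfrac12\mathbb E[\varphi'(1)+\varphi'(-1)].$$

By the trapezoid rule, the difference is the mean of $-\tfrac13\varphi'''$ at a point of $[-1,1]$. On that interval, Cauchy's estimates give $\varphi'''=f'''(g_t)(u^j_t)^3+O((\kappa+u_*)u_*^3)$. ∎

### III. Bounds on self-interaction and crosstalk

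We first remove the mean gain. Let $\pi_0=1$ and $\pi_{t+1}=a_t\pi_t$. For sequences and matrices, write $\tilde y_t=y_t/\pi_t$ and $\tilde X_{ts}=X_{ts}\pi_s/\pi_t$. With the delay operator $(\mathsf Dy)_{t+1}=y_t$, we have

$$\tilde\chi=\mathsf D(I+V),$$

where $V$ is real and strictly lower triangular. Fix an integer $\tau\ge1$, and divide the times up to $T$ into windows $\mathcal I_n=[n\tau,(n+1)\tau)\cap[0,T]$.

**Lemma 3.** *Let the network be $b$-regular, with $|u_0|\le b$, and let $H\ge1$. There are $\gamma_*,C>0$, depending only on $\beta,M,b,H$, with the following property. Suppose $\gamma:=\gamma_\tau\le\gamma_*$ and*

$$\pi_t/\pi_s\le H\,16^{-(t-s)/\tau}\qquad(0\le s\le t\le T).\tag{S2}$$

*Then for $t\le T$:*

*(a) $\kappa\le C\gamma$ and $\mathcal P_t\le C\gamma$.*

*(b) $|[(I-\lambda\tilde\chi)^{-1}]_{ts}|\le C$ whenever $|\lambda|\le1$ and $t-s\le\tau$.*

*(c) Let $t\in\mathcal I_n$, and let $y,y'$ be complex sequences bounded by $16^{-j}$ on $\mathcal I_{n-j}$ for each $j\ge0$. Then $|(\tilde\chi y)_{t+1}-y_t|\le C\gamma$, and*

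$$\Big|\sum_{r=n\tau}^{t}\Big[(\tilde\chi y)_{r+1}\overline{(\tilde\chi y')_{r+1}}-y_r\overline{y'_r}\Big]\Big|\le C\gamma .\tag{S3}$$

*Proof.* We may assume $\alpha\le8\gamma/\tau\le1$. The pattern matrix then has norm $O(\sqrt N)$ with high probability, so $\|J\|\le C$ and $\mathbb Eh_t^2\le C$. Consequently $c\le a_t\le\beta$ for all $t$. Write $\rho=\rho_\tau$.

For a real strictly lower triangular matrix $X$, define

$$[X]_j=\max_n\big\|(X+X^\top)_{\mathcal I_{n+j},\mathcal I_n}\big\|,\qquad [X]=\sum_{j\ge0}16^{-j}[X]_j .$$

Each row and column of $X_{\mathcal I_{n+j},\mathcal I_n}$ has Euclidean norm at most $[X]_j$, and hence absolute sum at most $\sqrt\tau[X]_j$. Schur's test therefore gives

$$|Y|\le|X_1|\cdots|X_n|\quad\Longrightarrow\quad[Y]\le2\prod_{i=1}^n\big(\sqrt\tau\,[X_i]\big).\tag{S4}$$

We prove $[V]\le C\gamma/\tau$ by induction on $T$. The case $T=0$ is trivial. The matrix $\tilde\chi$ up to time $T$ involves only rows of $V$ before $T$. In Steps 1–3 we may thus assume $\tau[V]\le1/32$ for these rows.

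**Step 1: one window.** Let $\mathsf Z$ be the restriction of $\tilde\chi$ to a window. Inside it, $\|V+V^\top+V^\top V\|\le1/\tau$. For every $t$ in the window, therefore,

$$\big|\,\|\mathsf Zy\|_{\le t}^2-\|y\|_{<t}^2\big|\le\tau^{-1}\|y\|_{<t}^2,\tag{S5}$$

where the subscripts restrict the times in the norm. The time-reversed statement holds for $\mathsf Z^\top$.

We have $\mathsf Z^\tau=0$ and $\|\mathsf Z^n\|^2\le e$. Applying (S5) to $y=\mathsf Z^nx$, multiplying by $(1+1/\tau)^{-n-1}$ and summing gives

$$\sum_n|(\mathsf Z^nx)_t|^2\le e\|x\|^2 .$$

For $|\lambda|\le1$, the resolvent $G_\lambda=(I-\lambda\mathsf Z)^{-1}$ thus has norm at most $2\tau$, and its rows and columns have norm at most $\sqrt{e\tau}$. Applying (S5) to a column $y$ gives $|y_t|^2\le1+\|y\|^2/\tau\le1+e$. So all entries of $G_\lambda$ have modulus at most $2$.

For a polynomial $p(\zeta)=\sum_{n<\tau}p_n\zeta^n$, the large sieve states that

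$$\int|p(e^{\pm\mathrm i\phi})|^2d\mu\le C\tau\rho\sum_n|p_n|^2 .$$

To prove it [14], divide the circle into $\lceil2\pi\tau\rceil$ equal arcs $\mathcal A$. On each, use $\sup|p|^2\le|\mathcal A|^{-1}\int_{\mathcal A}|p|^2+2\int_{\mathcal A}|pp'|$, and then apply Parseval's identity.

With $\lambda=re^{\mathrm i\phi}$ and $0\le r\le1$ fixed, we obtain

$$\int|(G_\lambda x)_t|^2d\mu\le C\tau\rho\|x\|^2,\qquad(1-r^2)\int\|G_\lambda x\|^2d\mu\le C\tau\rho\|x\|^2 .\tag{S6}$$

The same bounds hold for $G_\lambda^*$.

For $y=G_\lambda x$ we have

$$2\operatorname{Re}\langle x,y\rangle-\|x\|^2=\|y\|^2-r^2\|\mathsf Zy\|^2 .$$

By (S5), the modulus of the right side is at most $|y_{\rm last}|^2+(1-r^2+1/\tau)\|y\|^2$. Using (S6) and $\tau\rho\ge1/8$, we conclude that

$$\Big|\int\operatorname{Re}\langle x,G_\lambda x\rangle\,d\mu\Big|\le C\tau\rho\|x\|^2 .\tag{S7}$$

**Step 2: different windows.** Let $x$ be supported in $\mathcal I_n$, and let $y=(I-\lambda\tilde\chi)^{-1}x$. On $\mathcal I_{n+j}$, measure $y$ by $Y_j=|y_{\rm last}|+\tau^{-1/2}\|y\|$.

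For $j\ge1$, the restriction of $y$ to $\mathcal I_{n+j}$ is that window's $G_\lambda$ applied to the input from earlier times. Split the input into its first entry $x_{\rm first}$ and the rest $x_{\rm rest}$. From $\tilde\chi=\mathsf D(I+V)$,

$$|x_{\rm first}|+\sqrt\tau\|x_{\rm rest}\|\le\Sigma_j:=Y_{j-1}+\tau\sum_{l<j}\big([V]_{j-1-l}+[V]_{j-l}\big)Y_l .$$

Step 1 gives $Y_j\le4\Sigma_j$, and $|y_t|\le2\Sigma_j$ throughout the window.

Run this recursion with equalities and $Y_0=1$, and call the resulting values of $\Sigma_j$ the numbers $\varsigma_j$. They do not depend on $n,\lambda,x$, and in general $\Sigma_j\le\varsigma_jY_0$. Their weighted sum $\varsigma=\sum_{j\ge1}16^{-j}\varsigma_j$ satisfies $\varsigma\le(1+4\varsigma)/8$, so $\varsigma\le1/4$.

For a test vector $x'$ on $\mathcal I_{n+j}$,

$$|\langle x',y\rangle|\le\varsigma_jY_0\big(|(G_\lambda^*x')_{\rm first}|+\tau^{-1/2}\|G_\lambda^*x'\|\big).$$

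Cauchy–Schwarz in $\mu$ and (S6) now give

$$\Big\|\int(I-\lambda\tilde\chi)^{-1}_{\mathcal I_{n+j},\mathcal I_n}\,d\mu\Big\|\le C\varsigma_j\tau\rho\qquad(j\ge1).\tag{S8}$$

**Step 3: the self-interaction.** Put $W=\tilde K\mathsf D$. By (2) and (7),

$$W(I+V)=\tilde K\tilde\chi=2\alpha\sum_{l=1}^M\operatorname{Re}\int\Big[(I-\lambda\tilde\chi)^{-1}-I-\lambda\tilde\chi\Big]_{\lambda=\lambda_le^{\mathrm i\phi}}d\mu .$$

The last two terms contribute $O(\alpha)$. Thus (S7) and (S8) give $[W(I+V)]\le C\alpha\tau\rho=C\gamma/\tau$. By (S4), $[WV]\le[W]/16$, and so $[W]\le C\gamma/\tau$.

**Step 4: closing the induction.** By (S2),

$$\kappa\le16H\sqrt\tau\,[W]\le C\gamma/\sqrt\tau .$$

Lemma 2(a) therefore applies through row $T$. It gives

$$V_{ts}=\frac{\Gamma_{ts}}{a_ta_s}W_{ts}+E'_{ts},\qquad |E'|\le C\kappa|W|+\sum_{n\ge2}(C|W|)^n .$$

The matrix $\Gamma_{ts}/(a_ta_s)$ is a symmetric Gram matrix of bounded vectors. Entrywise multiplication by it commutes with symmetrization and increases block norms by at most a constant factor. With (S4),

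$$[V]\le C[W]+C\tau[W]^2\le C\gamma/\tau .$$

For small $\gamma_*$ this is below $1/(32\tau)$, which completes the induction.

**Step 5: conclusions.** Diagonalize (6). Each real coordinate of $\eta$ has the second moments of the spin path $x$, so

$$\mathcal P_t\le C\alpha\sum_l\mathbb E\int\big|[(I-\lambda_le^{\mathrm i\phi}\chi)^{-1}x]_t\big|^2d\mu .$$

Pass to the tilde variables and split the source by windows. By (S2), the part of $(\pi_tx_s/\pi_s)_{s\le t}$ lying $j$ windows before $t$ has norm at most $C16^{-j}\sqrt\tau$. By (S6) and Step 2, its contribution at time $t$ has $L^2(\mu)$ norm at most $C16^{-j}\varsigma_j\tau\sqrt\rho$, with $\varsigma_0=1$. Summing over $j$ proves (a).

Statement (b) follows from the entry bound in Step 1 and from $|y_t|\le2\varsigma_1Y_0$ in Step 2.

For (c), we have $|(Vy)_r|\le\sqrt\tau[V]$ on $\mathcal I_n$. In (S3), the terms linear in $V$ that stay inside $\mathcal I_n$ combine into a form in $V+V^\top$, of size at most $\tau[V]_0$. Those reaching earlier windows total at most $2\tau[V]$. The quadratic terms total at most $\tau^2[V]^2$. ∎

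### IV. Proof of Theorem 1

Choose $\delta'$ small in terms of $b_0$ and $\delta$, and use Lemma 1 and the blocks (11) and (12). Until the last paragraph, constants depend only on $\beta,d,b_0,\delta$, and not on $\theta$, $k$ or time.

Set $\tau=\lceil3/\epsilon\rceil$ and $\vartheta=\theta^{1/4}$, with $\theta$ small. Since $\tau\ge k$, we have $\gamma_\tau\le C\theta^{-2}\gamma_k$. After fixing $\theta$, we choose the constant $c$ of the theorem so that $\gamma_\tau\le\theta$.

Write $u_t^0=p_t\mathbf e$. For a cued memory, drop the index $\upsilon$, write $u_t=\mathsf Uy_t$ with $y_t\in\mathbb C^n$, and put

$$v_t=\sqrt{c_*/\epsilon}\;\frac{p_*}{p_t}\,y_t .$$

The cue is $p_0=p_*$, together with any $v_0\in\mathcal U$ such that $X(v_0)=X_0$. Fix a compact, phase-invariant neighbourhood $\mathcal U^+$ of $\mathcal U$ on which $|v_1|\ge1/4$.

We prove by induction on $T$ that, for all $t\le T$:

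- **(I)** $|p_t-p_*|\le\vartheta$.
- **(II)** $|\ln(\tilde p_t/\tilde p_s)-\epsilon(t-s)|\le\vartheta$ whenever $\tau$ divides $s$ and $s\le t\le s+\tau$.
- **(III)** For every cued memory, $v_t\in\mathcal U^+$, and $v_t\in\mathcal U$ if $\tau$ divides $t$.

These hold for $T=0$. Assume that they hold up to $T$.

**The gain.** We have $\pi_t=p_t/\tilde p_t$ and $\epsilon\tau\ge3>\ln16$. Statements (I) and (II) therefore imply (S2) with $H=4$. By Lemma 3, $\kappa$ and $\mathbb Ez_t^2$ are $O(\theta)$. The cued memories contribute variance $O(k\epsilon)=O(\theta)$ to $g_t$. The central limit theorem for $\sigma\cdot\mathbf e$ then gives

$$a_t=\mathbb Ef'(p_tZ)+O(\sqrt\theta)=1+O(\vartheta),\qquad c_t=c_*+O(\vartheta).$$

Lemma 2(b) and (10) give

$$p_{t+1}=(1+\epsilon)(\chi p)_{t+1}+O(\epsilon^2),\tag{S9}$$

$$y_{t+1}=e^{\mathrm i\phi}[I+\epsilon(B+I)]\big[(\chi y)_{t+1}+c_t\,\mathcal C(y_t)+O(\sqrt\theta\,\epsilon^{3/2})\big].\tag{S10}$$

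By Lemma 2(a), $p_{T+1}=\psi(p_T)+O(\sqrt\theta)$. The map $\psi$ contracts near $p_*$, and $\sqrt\theta\ll\vartheta$. This proves (I) at $T+1$.

**The control amplitude.** Let $s$ be the first time of the window containing $T$, and rescale $\pi$ so that $\pi_s=1$. By (S2) and (I)–(III), the sequences $\tilde p_r$ and

$$\tilde v_r:=\sqrt{c_*/\epsilon}\;\tilde y_r=(\tilde p_r/p_*)\,v_r$$

satisfy the hypothesis of Lemma 3(c), up to a constant factor.

Divide (S9) by $\pi_{t+1}$, square, sum over time and use (S3). For $s\le t\le T+1$,

$$\tilde p_t^2=\tilde p_s^2+2\epsilon\sum_{r=s}^{t-1}\tilde p_r^2+O(\theta).$$

Gronwall's inequality gives $\tilde p_t^2=e^{2\epsilon(t-s)}\tilde p_s^2+O(\theta)$. This proves (II) at $T+1$.

**The envelopes.** In the same variables, (S10) reads

$$\tilde v_{r+1}=e^{\mathrm i\phi}\Big[(\tilde\chi\tilde v)_{r+1}+\epsilon\,\frac{\tilde p_r}{p_*}\big(v_r+F(v_r)\big)+O(\epsilon\vartheta)\Big].$$

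Multiply this equation by its adjoint, which removes the carrier, and apply (S3) to each entry. Put $\Pi_r=v_rv_r^*$ and $\mathcal F(vv^*)=F(v)v^*+vF(v)^*$. Since $\mathcal C$ is cubic, $\mathcal F$ is a polynomial in the entries of $vv^*$. We obtain

$$e^{2\epsilon(t-s)}\Pi_t=\Pi_s+\epsilon\sum_{r=s}^{t-1}e^{2\epsilon(r-s)}\big[2\Pi_r+\mathcal F(\Pi_r)\big]+O(\vartheta).$$

The exact flow of $F$ started at $v_s\in\mathcal U$ satisfies the same relation, with error $O(\epsilon)$. By Gronwall's inequality, $v_t$ is within $O(\vartheta)$ of that flow at time $\epsilon(t-s)$, up to a phase.

Hence $v_{T+1}\in\mathcal U^+$. At the end of a window the elapsed flow time lies in $[3,4]$, and the corresponding images of $\mathcal U$ form a compact subset of its interior. So $v_{s+\tau}\in\mathcal U$ for small $\theta$. This proves (III) and completes the induction.

**Conclusion.** Statements (I) and (III) give (8), because $\epsilon=\theta/k$. Equation (S10) and Lemma 2(a) give $y_{t+1}=e^{\mathrm i\phi}y_t+O(\vartheta\sqrt\epsilon)$, which proves the rest of statement 1.

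A slow time $1/\delta$ spans a bounded number of windows, and $X$ is phase invariant. Lemma 1 and Gronwall's inequality bound the error in statement 2 by $C(b_0,\delta)\delta'+O(\vartheta)$. This is at most $\delta$ if we choose $\delta'$ first and $\theta$ second.

Finally, Lemma 3(a) gives $\mathcal P_t\le C\theta^{-2}\gamma_k$. Enlarging $b$ to absorb the powers of $\theta$ completes the proof. ∎

### V. Proof of Theorem 2

Constants depend only on $\beta,M,b$. Fix a small $c_1>0$, and let $\tau\ge1$ be the largest integer with $\tau\le c_1k$ and $\gamma_\tau\le c_1$.

If there is no such integer, then $k<1/c_1$ or $\alpha>c_1$. In either case $\mathcal P_1=2M\alpha$ proves the claim.

Otherwise, the inequalities $\gamma_{\tau+1}\le4\gamma_\tau$ and $\gamma_\tau\ge(\tau/k)^2\gamma_k$ give $\gamma_\tau\ge c\min(1,\gamma_k)$. It suffices to show that $\mathcal P_\tau\ge c\gamma_\tau$ for some $\mathcal S$.

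Choose an open arc $\mathcal A$ of length $c_1/\tau$ with $\mu(\mathcal A)\ge c\rho_\tau$. Let $\mathcal S$ consist of $k$ memories with carriers in $\mathcal A$, and use a cue that sustains it. For one of these memories, write $y_t$ for the carrier amplitude and put $\lambda=e^{\mathrm i\phi_\upsilon}$.

**The gain stays marginal.** We show that $1/(2b)\le\pi_t\le2b$ for $t\le\tau$. Suppose this holds up to some $T<\tau$. Then (S2) holds with $H=64b^2$, so Lemmas 2 and 3 apply. By (8),

$$\tilde y_{r+1}=\lambda(\tilde\chi\tilde y)_{r+1}+O(k^{-3/2})\qquad(r\le T).\tag{S11}$$

Taking squared moduli and using (S3), we obtain

$$|\tilde y_{T+1}|^2=|y_0|^2+O(\gamma_\tau/k+\tau/k^2)=|y_0|^2\big(1+O(c_1)\big).$$

By (8), the ratio $|y_{T+1}|/|y_0|$ lies in $[1/b,b]$. For small $c_1$, it follows that $\pi_{T+1}=|y_{T+1}|/|\tilde y_{T+1}|$ lies in $[1/(2b),2b]$.

**Silent memories resonate.** Take $\phi'\in\mathcal A$ and $\lambda'=e^{\mathrm i\phi'}$. Define

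$$\zeta=(I-\lambda'\chi)^{-1}(y\,\mathbf 1_{t\ge1}).$$

Then $\zeta_0=0$, and Lemma 3(b) gives $|\tilde\zeta_t|\le C\tau k^{-1/2}$ for $t\le\tau$. By (S11) and $|\lambda'\bar\lambda-1|\le c_1/\tau$,

$$\tilde\zeta_{r+1}\overline{\tilde y_{r+1}}=|\tilde y_{r+1}|^2+(\tilde\chi\tilde\zeta)_{r+1}\overline{(\tilde\chi\tilde y)_{r+1}}+O(c_1/k).$$

Sum over $r<\tau$ and use (S3):

$$\tilde\zeta_\tau\overline{\tilde y_\tau}=\sum_{r=1}^{\tau}|\tilde y_r|^2+O(c_1\tau/k).$$

The sum on the right is at least $\tau/(4b^3k)$. For small $c_1$ we conclude that $|\zeta_\tau|^2\ge c\tau^2/k$.

**Adding the contributions.** Consider an uncued block with carrier $\phi'$. Project (6) onto its carrier mode, and apply Bessel's inequality to the orthonormal variables $\sigma_j$:

$$\mathbb E|w_\tau|^2\ \ge\ c\,\mathbb E\big|[(I-\lambda'\chi)^{-1}x]_\tau\big|^2\ \ge\ c\sum_j\big|[(I-\lambda'\chi)^{-1}m^j]_\tau\big|^2 .$$

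For each cued memory, $y\,\mathbf 1_{t\ge1}$ is a bounded linear combination of the $2M$ overlaps $m^j$ of its own block. The last sum is therefore at least $c\sum_{\upsilon\in\mathcal S}|\zeta^\upsilon_\tau|^2\ge c\tau^2$.

Averaging over the blocks with carriers in $\mathcal A$ gives

$$\mathcal P_\tau\ge c\,\alpha\,\mu(\mathcal A)\,\tau^2\ge c\,\gamma_\tau .\qquad∎$$
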